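\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}

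\title{Exact Duality for Lyapunov Functions of Nonstrict Convex Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eising and Camlibel showed that, under a domain condition, convex conjugation turns a weak Lyapunov function of a closed convex process into a strong Lyapunov function of its dual. We replace this implication by an equivalence that holds for every closed convex process. The dual has a strong Lyapunov function if and only if their condition holds and the process has a weak Lyapunov function that is allowed to blow up at the relative boundary of the feasible set. The optimal decay rates on the two sides agree. A strictly weaker domain condition yields the same equivalence for the exponentially bounded trajectories of the dual. For polyhedral processes no blow-up is needed, and both conditions reduce to an $n$-step test. Examples show that polyhedrality cannot be dropped from either statement.
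\end{abstract}

\section{Introduction}
The subject of this paper is the stability of the difference inclusion
\[ x_{k+1}\in H(x_k), \]
in which the graph of $H:\R^n\rightrightarrows\R^n$ is a convex cone. Such maps are known as convex processes \cite{R67,R70}. They model linear systems with conic constraints on inputs and states, as well as von Neumann--Gale economies \cite{MR77}.

If $H$ is strict, meaning that none of its values is empty, then controllability and stabilizability can be read off from a dual process \cite{AFO86,PD94,P96,S02}. Goebel \cite{G13} developed the Lyapunov side of this duality. He related weak Lyapunov functions of strict processes to strong Lyapunov functions of their duals by convex conjugation, and proved existence of convex Lyapunov functions for classes of convex processes. State constraints destroy strictness, and duality can then fail \cite{Se01}. The spectral results of \cite{KC15,EC19,EC21} for nonstrict processes therefore assume domain conditions. The one in \cite{EC21} requires in particular that $\dom H+\cR_-$ be a subspace, where $\cR_-$ is the reachable set of the largest linear process contained in $H$.

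The work closest to ours is that of Eising and Camlibel \cite{EC20}. They defined Lyapunov functions relative to the feasible set $\cF(H)$ and proved the following \cite[Theorem~11]{EC20}. If $H$ is closed, its positive dual $H^+$ satisfies
\begin{equation}\label{D}\tag{D}
\cF(H)^-\cap\cl\cF(H^+)=\{0\},
\end{equation}
and $V$ is a weak Lyapunov function for $H$, then $(V|_{\cF(H)})^\star$ is a strong Lyapunov function for $H^+$. They showed that $\dom H+\cR_-=\R^n$ is sufficient for \eqref{D}. They also observed that the weaker condition
\begin{equation}\label{N}\tag{N}
(\dom H)^-\cap\cF(H^+)=\{0\}
\end{equation}
is necessary for $H^+$ to have a strong Lyapunov function. This leaves open what happens between \eqref{N} and \eqref{D}, and whether the theorem has a converse. The passage from strong to weak Lyapunov functions in \cite[Theorem~12]{EC20} needs a further domain condition and a minimax inequality as hypotheses.

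We settle both questions, with three contributions. First, we prove a duality theorem under \eqref{N} alone, together with its converse (Theorem~\ref{thm:main}). All exponentially bounded trajectories of $H^+$ tend to zero exactly when \eqref{N} holds and $H$ has an \emph{essential} weak Lyapunov function, one that has to be finite only on the relative interior of $\cF(H)$. The conjugate of that function certifies the convergence, and the optimal rates coincide. Second, we deduce that $H^+$ has a strong Lyapunov function exactly when \eqref{D} holds and $H$ has an essential weak Lyapunov function (Theorem~\ref{thm:strong}). In particular \eqref{D} is necessary, and every strongly stable closed convex process has a convex strong Lyapunov function. Third, for polyhedral $H$ we obtain the equivalence with the unmodified definitions of \cite{EC20}: the dual has a strong Lyapunov function exactly when $H$ has a weak one and $\dom H-H^n(0)=\R^n$ (Theorem~\ref{thm:poly}). For general closed processes, examples show that the word ``essential'' cannot be removed and that \eqref{N} is strictly weaker than \eqref{D}.

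Section~\ref{sec:cp} contains the results on trajectories, which carry most of the work. Section~\ref{sec:f} treats conjugation and Section~\ref{sec:lyap} introduces the Lyapunov functions. The duality theorems follow in Section~\ref{sec:dual}, and Section~\ref{sec:conc} concludes.

\section{Convex processes}\label{sec:cp}
We write $|\cdot|$ for the Euclidean norm, $\cl$ for closure and $\ri$ for relative interior. Convex cones contain the origin. The polar cones of a set $\cC$ are $\cC^-=\{p\mid \ip{p}{x}\le 0\ \forall x\in\cC\}$ and $\cC^+=-\cC^-$. We use the following facts about a convex cone $\cC$, see \cite[Theorems 6.3, 6.6, 14.1, Corollaries 6.5.1, 16.4.2]{R70}.
\begin{enumerate}[(F1)]
\item Two convex cones have the same polar if and only if they have the same closure, if and only if they have the same relative interior. In particular, $\cC^-=\{0\}$ only if $\cC$ is the whole space.
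\item If $T$ is linear, then $\ri(T\cC)=T(\ri\cC)$.
\item If a subspace $\cM$ meets $\ri\cC$, then $\ri(\cC\cap\cM)=(\ri\cC)\cap\cM$ and $(\cC\cap\cM)^-=\cC^-+\cM^\perp$. For polyhedral $\cC$, the last formula holds for every subspace by Farkas' lemma.
\end{enumerate}

A \emph{convex process} is a map $H:\R^n\rightrightarrows\R^n$ for which $\gr H=\{(x,y)\mid y\in H(x)\}$ is a convex cone. It is \emph{closed} or \emph{polyhedral} if this cone is. Its domain is $\dom H=\{x\mid H(x)\neq\varnothing\}$, and $H^k$ is its $k$-fold composition. A \emph{trajectory} is a sequence $(x_k)_{k\ge0}$ with $x_{k+1}\in H(x_k)$ for all $k$. A finite sequence $x_0,\dots,x_N$ of this kind is an \emph{$N$-step trajectory}. A trajectory is \emph{exponentially bounded} if $|x_k|\le C\mu^k$ for some $C,\mu>0$, where $\mu$ may be arbitrarily large. For $\lambda\in(0,1)$ we define the convex cones
\begin{align*}
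\cF(H)&=\{x_0\mid (x_k)\text{ is a trajectory}\},\\
\cE(H)&=\{x_0\mid (x_k)\text{ is an exponentially bounded trajectory}\},\\
\cS(H)&=\{x_0\mid (x_k)\text{ is a trajectory with }x_k\to0\},\\
\cS_\lambda(H)&=\{x_0\mid (x_k)\text{ is a trajectory with }\textstyle\sum_k\lambda^{-k}|x_k|<\infty\},
\end{align*}
each of which contains the next. The \emph{reachable set} is the increasing union $\cR(H)=\bigcup_{k\ge1}H^k(0)$. As in \cite{EC20}, $H$ is \emph{stabilizable} if $\cS(H)=\cF(H)$, and \emph{strongly stable} if all its trajectories tend to zero.

Sets of trajectories carry the metrizable topology of termwise convergence. If $H$ is closed and $b_k\ge0$ are given, then the trajectories with $|x_k|\le b_k$ for all $k$ form a compact set.

The \emph{positive dual} of $H$ is the closed convex process given by
\[ p\in H^+(q)\iff \ip{p}{x}\le\ip{q}{y}\quad\forall (x,y)\in\gr H. \]
Applying this inequality $k$ times gives
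\begin{equation}\label{eq:pair}
\ip{p}{x}\le\ip{q}{y}\qquad\text{if } p\in (H^+)^k(q)\text{ and } y\in H^k(x).
\end{equation}
Since $H^+(0)=(\dom H)^-$, condition \eqref{N} says that the only trajectory of $H^+$ starting at the origin is the zero trajectory. Our first lemma shows that this can be decided on a finite horizon. The general question of when finite runs of a polyhedral relation give rise to infinite ones is also studied in work on loop termination \cite{GLOW24,Loops26}.

\begin{lemma}\label{lem:delay}
For every convex process $G$ on $\R^n$,
\[ G(0)\cap\dom G^n=G(0)\cap\cF(G)=G(0)\cap\cE(G). \]
\end{lemma}
\begin{proof}
Let $0=q_0,q_1,\dots,q_{n+1}$ be an $(n+1)$-step trajectory with $q_1\ne0$. It suffices to show that $q_1\in\cE(G)$. By linear dependence there are $d\in\{1,\dots,n\}$ and reals $c_1,\dots,c_d$ such that
\[ q_k=\sum_{i=1}^d c_iq_{k-i} \]
for $k=d+1$. Discard the terms after $q_{d+1}$, and define $q_k$ for $k>d+1$ by this recurrence. The pairs $z_k=(q_k,q_{k+1})$ lie in $\gr G$ for $0\le k\le d$, and satisfy the same recurrence for $k>d$. Let $c=\max\{1,\sum_i|c_i|\}$. By induction, for $k>d$ we can write
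\[ z_k=\sum_{j=1}^d b_{kj}z_j,\qquad \sum_{j=1}^d|b_{kj}|\le c^{k-d}. \]
Put $\mu=2c$ and $r_k=\sum_{i=0}^k\mu^{k-i}q_i$. This sequence is exponentially bounded and $r_1=q_1$. Because $q_0=0$,
\[ (r_k,r_{k+1})=\mu^k\sum_{i=0}^k\mu^{-i}z_i. \]
For $k\le d$ this lies in $\gr G$. For $k>d$, express the sum in terms of $z_0,\dots,z_d$. The coefficient of $z_0$ is $1$, and that of $z_j$ with $1\le j\le d$ is
\[ \mu^{-j}+\sum_{i=d+1}^k\mu^{-i}b_{ij}\ \ge\ \mu^{-d}\Big(1-\sum_{l\ge1}2^{-l}\Big)=0. \]
Hence $(r_k)$ is a trajectory.
\end{proof}

Condition \eqref{N} turns out to determine the feasible set of $H$ up to its relative boundary.

\begin{theorem}\label{thm:feas}
Let $H$ be a convex process that satisfies \eqref{N}. Then
\[ \ri\dom H^n\subseteq\cF(H)\subseteq\dom H^n,\qquad \cF(H)^-=(H^+)^n(0),\qquad \cF(H)^-\cap\cF(H^+)=\{0\}. \]
\end{theorem}
\begin{proof}
Write $G=H^+$. For $N\ge1$ define the linear map
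\begin{equation}\label{eq:TN}
T_N\big((x_k,y_k)_{k=0}^{N-1}\big)=(x_0,\ x_1-y_0,\ \dots,\ x_{N-1}-y_{N-2}),
\end{equation}
and let $\cC_N$ be the image under $T_N$ of the Cartesian power $(\gr H)^N$. With $p_N=0$, the inner product of \eqref{eq:TN} with $(p_0,\dots,p_{N-1})$ is $\sum_k(\ip{p_k}{x_k}-\ip{p_{k+1}}{y_k})$. Therefore
\begin{equation}\label{eq:CN}
\cC_N^-=\{(p_0,\dots,p_{N-1})\mid p_k\in G(p_{k+1})\text{ for }0\le k<N,\text{ where }p_N=0\}.
\end{equation}
If $N>n$, then every element of this set has $p_{N-1}\in G(0)\cap\dom G^n$, which is $\{0\}$ by \eqref{N} and Lemma~\ref{lem:delay}. Thus $\cC_N^-=\cC_{N-1}^-\times\{0\}$ for $N>n$, and (F1) gives
\begin{equation}\label{eq:riC}
\ri\cC_N=\ri\cC_n\times(\R^n)^{N-n}\qquad (N\ge n).
\end{equation}

Let $\cD_N=\{x\mid(x,0,\dots,0)\in\ri\cC_N\}$. By (F2), $\cD_N$ consists of the initial states of those $N$-step trajectories whose steps all lie in $\ri\gr H$. By \eqref{eq:riC} we have $\cD_{n+1}=\cD_n$. So each point of $\cD_n$ has a successor in $\cD_n$, and $\cD_n\subseteq\cF(H)$.

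The set $\cD_n$ is nonempty. Indeed, take $w\in\ri\cC_n$. By \eqref{eq:riC} and (F2), the point $(w,0,\dots,0)$ is the image under $T_{2n}$ of $2n$ pairs in $\ri\gr H$. The last $n$ of these pairs form an $n$-step trajectory.

Hence $\cM=\R^n\times\{0\}\times\dots\times\{0\}$ meets $\ri\cC_n$. Also $\cC_n\cap\cM=\dom H^n\times\{0\}\times\dots\times\{0\}$. From (F3) and \eqref{eq:CN} we obtain $\cD_n=\ri\dom H^n$ and $(\dom H^n)^-=G^n(0)$. This proves the first two assertions. Finally, a point of $G^n(0)\cap\cF(G)$ lies on a trajectory of $G$ that starts at the origin, so it is zero by \eqref{N}.
\end{proof}

This identifies the gap between the two domain conditions.

\begin{cor}\label{cor:DN}
Condition \eqref{D} holds if and only if \eqref{N} holds and $\cF(H^+)$ is closed. In that case all trajectories of $H^+$ are exponentially bounded.
\end{cor}
\begin{proof}
The ``if'' part follows from Theorem~\ref{thm:feas}. Assume \eqref{D}. As $H^+(0)\subseteq\cF(H)^-$, we have $H^+(0)\cap\cl\cF(H^+)=\{0\}$, which gives \eqref{N}. It also shows that the closed cone $\{(q,p)\in\gr H^+\mid p\in\cl\cF(H^+)\}$ has no nonzero element with $q=0$. By compactness, $|p|\le c|q|$ on this cone for some $c>0$. All trajectories of $H^+$ then satisfy $|q_k|\le c^k|q_0|$. Those with $|q_0|\le1$ form a compact set, so $\cF(H^+)$ is closed.
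\end{proof}

We now turn to stability. The next lemma is proved by a conic version of the uniform boundedness argument.

\begin{lemma}\label{lem:unif}
Let $G$ be a closed convex process whose exponentially bounded trajectories all tend to zero. Then $G(0)\cap\cF(G)=\{0\}$, the cone $\cE(G)$ is closed, and there are $M\ge1$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:exp}
|q_k|\le M\theta^k|q_0|\quad\text{for all $k$ and all exponentially bounded trajectories $(q_k)$ of $G$.}
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $G(0)\cap\cF(G)\neq\{0\}$. By Lemma~\ref{lem:delay} there is an exponentially bounded trajectory with $q_0=0$ and $|q_1|=2$. For any $t_j\in\{0,1\}$, the sequence $r_k=\sum_{j=0}^kt_jq_{k-j}$ is an exponentially bounded trajectory. Now $r_{k+1}$ equals $t_kq_1$ plus a vector that depends only on $t_0,\dots,t_{k-1}$. We can therefore choose the $t_k$ successively so that $|r_{k+1}|\ge1$ for all $k$, a contradiction. This proves the first claim. In particular, a trajectory with $q_0=0$ vanishes identically.

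Write $\|q\|_\infty=\sup_k|q_k|$. Let $\cK$ be the compact convex set of trajectories with $|q_k|\le2^k$ for all $k$. It is the union of the closed sets $\{q\in\cK\mid\|q\|_\infty\le j\}$, $j\ge1$. By Baire's theorem, one of them contains a neighborhood in $\cK$ of some $\bar q\in\cK$. A basic neighborhood restricts only finitely many terms. So there is $t\in(0,1)$ such that $(1-t)\bar q+tq$ lies in it for all $q\in\cK$. Thus $\|q\|_\infty\le C:=2j/t$ on $\cK$. By scaling, $\|q\|_\infty\le C\sup_k2^{-k}|q_k|$ for every bounded trajectory. Choose $N$ with $C2^{-N}<1$. Then every bounded trajectory satisfies
\[ \|q\|_\infty\le C\max_{k\le N}|q_k|. \]
Consequently the bounded trajectories with $\max_{k\le N}|q_k|=1$ form a compact set. On this set $|q_0|$ is positive, hence bounded away from zero. So there is $M_0\ge1$ with $\|q\|_\infty\le M_0|q_0|$ for all bounded trajectories.

It follows that the set $\cK_1$ of bounded trajectories with $|q_0|\le1$ is compact. Bounded and exponentially bounded trajectories are the same by hypothesis, so $\cE(G)$ is closed. The open sets $\{q\mid|q_k|<1/(2M_0)\}$, $k\ge0$, cover $\cK_1$. Hence those with $k\le\tau$ already do, for some $\tau\ge1$. Applying the bound with $M_0$ to the tail starting at such an index $k$ gives $|q_\tau|\le\frac12$ on $\cK_1$. Scaling and iterating yields \eqref{eq:exp} with $M=2M_0$ and $\theta=2^{-1/\tau}$.
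\end{proof}

We also need to control sequences that solve the inclusion backward in time.

\begin{lemma}\label{lem:back}
Let $G$ be a closed convex process on $\R^n$ such that $\mu v\in G(v)$ with $\mu\ge1$ implies $v=0$. Suppose that $p_k\in G(p_{k+1})$ for all $k\ge0$, and that $\sup_k\mu^k|p_k|<\infty$ for every $\mu\ge1$. Then $p_n=0$.
\end{lemma}
\begin{proof}
Let $X_j$ be the span of $\{p_k\mid k\ge j\}$. We show that $X_j=X_{j+1}$ implies $X_j=\{0\}$. The dimensions then decrease strictly until they reach zero, so that $X_n=\{0\}$.

After shifting the index we may take $j=0$. Then $p_0=\sum_{i=1}^dc_ip_i$ for some $d\ge1$ and reals $c_i$. Put $c_i=0$ for $i>d$ and $c=\max\{1,\sum_i|c_i|\}$. For $\mu\ge c$ let
\[ a_k=\mu^k-\sum_{i=1}^kc_i\mu^{k-i}. \]
Then $a_0=1$, $0\le a_k\le2\mu^k$, and $a_k-\mu a_{k-1}=-c_k$ for $k\ge1$. The series $(v,u)=\sum_{k\ge0}a_k(p_{k+1},p_k)$ converges absolutely, and its sum lies in the closed cone $\gr G$. Moreover $u-\mu v=p_0-\sum_{k\ge1}c_kp_k=0$. By hypothesis, then,
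\[ 0=v=\sum_{k\ge0}\mu^k\Big(p_{k+1}-\sum_{i=1}^dc_ip_{k+1+i}\Big). \]
The right side is an entire function of $\mu$ that vanishes on $[c,\infty)$, so its coefficients vanish. Thus $p_k=\sum_{i=1}^dc_ip_{k+i}$ for all $k\ge0$. For $m_k=\sup_{l\ge k}|p_l|$ this gives $m_k\le cm_{k+1}$. Hence $m_0\le c^km_k\to0$, and $X_0=\{0\}$.
\end{proof}

The following theorem is the main step toward the converse results. It builds stabilizing trajectories of $H$ from stability of $H^+$, with no assumption on the domain.

\begin{theorem}\label{thm:dense}
Let $H$ be a closed convex process such that $G=H^+$ satisfies \eqref{eq:exp} for some $M\ge1$ and $\theta\in(0,1)$. Then $\ri\cF(H)\subseteq\cS_\lambda(H)$ for every $\lambda\in(\theta,1)$.
\end{theorem}
\begin{proof}
Write $\cS_\lambda=\cS_\lambda(H)$.

\emph{Step 1.} We claim that for all $\xi\in\R^n$ and $\mu\ge1$ there are vectors $s,r,r_1,r_2,\dots$ with
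\begin{equation}\label{eq:split}
\xi=s-r,\qquad s\in\cS_\lambda,\qquad r\in H^k(r_k)\ \ \forall k\ge1,\qquad \sup_k\mu^k|r_k|<\infty.
\end{equation}
For $k\in\mathbb Z$ put $\omega_k=\max\{\lambda^{-k},\mu^{-k}\}$. Then $\omega_k=\lambda^{-k}$ for $k\ge0$, $\omega_k=\mu^{|k|}$ for $k\le0$, and $\omega_{j+k}\le\omega_j\omega_k$. Let $\ell_m$ be the Banach space of sequences $w:\mathbb Z\to\R^m$ with $\|w\|=\sum_k\omega_k|w_k|_1<\infty$, where $|\cdot|_1$ is the $1$-norm. The shift $(\sigma^jw)_k=w_{k-j}$ has norm at most $\omega_j$. Let $\cZ\subseteq\ell_{2n}$ be the closed convex cone of sequences $z_k=(x_k,y_k)$ with values in $\gr H$. Define the bounded operator $T:\ell_{2n}\to\ell_n$ by $(Tz)_k=x_k-y_{k-1}$. The shifts preserve $\cZ$ and commute with $T$.

We first show that $T\cZ$ is dense. A continuous functional on $\ell_n$ is a sequence $(p_k)$ with $|p_k|\le C\omega_k$. Suppose it is nonpositive on $T\cZ$. Testing on sequences with a single nonzero term gives $p_k\in G(p_{k+1})$ for all $k\in\mathbb Z$. So for each $k$, the sequence $(p_{k-i})_{i\ge0}$ is an exponentially bounded trajectory of $G$. For fixed $j$ and $k\ge\max\{j,0\}$, \eqref{eq:exp} gives
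\[ |p_j|\le M\theta^{k-j}|p_k|\le MC\theta^{-j}(\theta/\lambda)^k. \]
Letting $k\to\infty$ shows that $p=0$. By the Hahn--Banach theorem, the convex cone $T\cZ$ is dense.

Next we use the shifts to show that $T\cZ=\ell_n$. For $\xi\in\R^n$ let $\hat\xi$ be the sequence that equals $\xi$ at index $0$ and vanishes elsewhere. For each of the $2n$ signed coordinate vectors $e$, choose $z^e\in\cZ$ with $\|Tz^e-\hat e\|\le\frac12$, and let $L=\max_e\|z^e\|$. Every $w\in\ell_n$ can be written as $\sum_{k,e}w_{k,e}\,\sigma^k\hat e$ with $w_{k,e}\ge0$ and $\sum_{k,e}\omega_kw_{k,e}=\|w\|$. Then $z=\sum_{k,e}w_{k,e}\,\sigma^kz^e$ satisfies
\[ z\in\cZ,\qquad\|z\|\le L\|w\|,\qquad\|w-Tz\|\le\tfrac12\|w\|. \]
As in the proof of the open mapping theorem, we repeat this for the residual $w-Tz$ and sum the resulting series. This gives $z\in\cZ$ with $Tz=w$.

For $w=\hat\xi$ we get $x_0-y_{-1}=\xi$ and $x_k=y_{k-1}$ for $k\ne0$. So \eqref{eq:split} holds with $s=x_0$, $r=y_{-1}$ and $r_k=x_{-k}$.

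\emph{Step 2.} We claim that each $p\in\cS_\lambda^-$ lies in $G(q)$ for some $q\in\cS_\lambda^-$. This is a duality of invariant cones of the kind found in \cite[Theorem~3]{EC19}, and we prove it directly. Put
\[ \phi(\xi)=\inf\{-\ip{p}{x}\mid(x,y)\in\gr H,\ s\in\cS_\lambda,\ s-y=\xi\}. \]
This function is convex and positively homogeneous, and $\phi<\infty$ everywhere by \eqref{eq:split}. If $y\in H(x)\cap\cS_\lambda$, then $x\in\cS_\lambda$ and $\ip{p}{x}\le0$. Hence $\phi(0)=0$. So $\phi$ is finite and sublinear, and it majorizes a linear function $\ip{q}{\cdot}$. This means that
\[ \ip{p}{x}+\ip{q}{s}\le\ip{q}{y}\qquad\forall(x,y)\in\gr H,\ \forall s\in\cS_\lambda. \]
Taking $s=0$ gives $p\in G(q)$, and taking $x=y=0$ gives $q\in\cS_\lambda^-$.

\emph{Step 3.} Let $p_0\in\cS_\lambda^-$. By Step 2 there are $p_k\in\cS_\lambda^-$ with $p_k\in G(p_{k+1})$ for all $k\ge0$. Given $\xi$ and $\mu$, we use \eqref{eq:split} and \eqref{eq:pair} to get
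\[ \ip{p_k}{\xi}\le-\ip{p_k}{r}\le-\ip{p_0}{r_k}\le|p_0|\,|r_k|\qquad(k\ge1). \]
Letting $\xi$ run through the signed coordinate vectors shows that $\sup_k\mu^k|p_k|<\infty$ for every $\mu\ge1$. If $\mu v\in G(v)$ with $\mu\ge1$, then $(\mu^kv)$ is a trajectory, so $v=0$ by \eqref{eq:exp}. Lemma~\ref{lem:back} therefore gives $p_n=0$. Thus $p_0\in G^n(0)$, and $p_0\in\cF(H)^-$ by \eqref{eq:pair}.

Since also $\cS_\lambda\subseteq\cF(H)$, these two cones have the same polar. By (F1) they have the same relative interior.
\end{proof}

\section{Extended real-valued functions}\label{sec:f}
Let $\cV$ be the class of lower semicontinuous convex functions $V:\R^n\to[0,\infty]$ with $V(0)=0$ and $V(tx)=t^2V(x)$ for $t>0$. We write $\dom V=\{x\mid V(x)<\infty\}$. The restriction $V|_\cC$ equals $V$ on $\cC$ and $\infty$ elsewhere. The \emph{convex conjugate}
\[ V^\star(q)=\sup_x\{\ip{q}{x}-V(x)\} \]
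of a function in $\cV$ again belongs to $\cV$. Following \cite{EC20}, we call $V$ \emph{positive definite with respect to} a cone $\cC$ if there are $0<\alpha\le\beta<\infty$ with $\alpha|x|^2\le V(x)\le\beta|x|^2$ on $\cC$. We call $V$ \emph{coercive} if $V(x)\ge\alpha|x|^2$ on $\R^n$ for some $\alpha>0$.

The decrease conditions for $V$ and $V^\star$ are equivalent without any domain condition. The implication from (a) to (b) below is the computation of \cite[Theorem~2.2]{G13} and \cite[Theorem~11]{EC20}.

\begin{lemma}\label{lem:conj}
Let $V\in\cV$ be coercive and $W=V^\star$. Then $W$ is finite and continuous, and its zero set is $(\dom V)^-$. If $H$ is a closed convex process and $\gamma>0$, then the following are equivalent:
\begin{enumerate}[(a)]
\item For every $x\in\dom V$ there is $y\in H(x)$ with $V(y)\le\gamma V(x)$.
\item $W(p)\le\gamma W(q)$ for all $(q,p)\in\gr H^+$.
\end{enumerate}
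\end{lemma}
\begin{proof}
From $V\ge\alpha|\cdot|^2$ we get $W\le|\cdot|^2/(4\alpha)$, and finite convex functions are continuous. Clearly $W=0$ on $(\dom V)^-$. If $\ip{q}{x}>0$ for some $x\in\dom V$, then $W(q)\ge t\ip{q}{x}-t^2V(x)>0$ for small $t>0$.

Assume (a) and let $p\in H^+(q)$. For $x\in\dom V$ and $y$ as in (a),
\[ \ip{p}{x}-V(x)\le\ip{q}{y}-\gamma^{-1}V(y)\le\gamma^{-1}W(\gamma q)=\gamma W(q). \]
Taking the supremum over $x$ gives (b).

For the converse, let $c>0$ and $h_c(q)=\max\{\ip{q}{y}\mid V(y)\le c\}$. By homogeneity $W(q)=\sup_{t>0}(t\,h_c(q)-t^2c)$, so $h_c(q)=2\sqrt{cW(q)}$. Suppose that (a) fails at $x\in\dom V$. Then $x\ne0$, so $V(x)>0$. The nonempty compact convex set $\{x\}\times\{y\mid V(y)\le\gamma V(x)\}$ is disjoint from the closed convex cone $\gr H$. Strict separation gives $(q,p)\in\gr H^+$ with $\ip{p}{x}>h_{\gamma V(x)}(q)$. Hence
\[ 2\sqrt{V(x)W(p)}\ge\ip{p}{x}>2\sqrt{\gamma V(x)W(q)}, \]
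and (b) fails.
\end{proof}

\section{Lyapunov functions}\label{sec:lyap}
We start from the notions of \cite[Definition~8]{EC20}.

\begin{definition}\label{def:EC}
Let $H$ be a convex process, let $\gamma\in(0,1)$, and let $V\in\cV$ be positive definite with respect to $\cF(H)$. Then $V$ is a \emph{weak Lyapunov function} for $H$ with factor $\gamma$ if, for every $x\in\cF(H)$, the inequality $V(y)\le\gamma V(x)$ holds for some $y\in H(x)\cap\cF(H)$. It is a \emph{strong Lyapunov function} with factor $\gamma$ if the inequality holds for all such $y$.
\end{definition}

Exact duality requires dropping the quadratic upper bound on the weak side.

\begin{definition}\label{def:ess}
A coercive $V\in\cV$ is an \emph{essential weak Lyapunov function} for $H$ with factor $\gamma\in(0,1)$ if $\ri\cF(H)\subseteq\dom V$, and for every $x\in\dom V$ there is $y\in H(x)$ with $V(y)\le\gamma V(x)$.
\end{definition}

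Iterating the decrease condition shows that such a function satisfies
\begin{equation}\label{eq:sandwich}
\ri\cF(H)\subseteq\dom V\subseteq\cS(H)\subseteq\cF(H).
\end{equation}
For strict processes it is therefore finite, and the two weak notions agree. In general, Definition~\ref{def:ess} covers the functions that are conjugated in \cite{EC20}.

\begin{lemma}\label{lem:weak}
If $V$ is a weak Lyapunov function for a closed convex process $H$, then $V|_{\cF(H)}$ is an essential weak Lyapunov function with the same factor.
\end{lemma}
\begin{proof}
Each $x_0\in\cF(H)$ starts a trajectory with $|x_k|\le\sqrt{\beta/\alpha}\,|x_0|$. By compactness, $\cF(H)$ is closed, so $V|_{\cF(H)}\in\cV$. The remaining requirements are immediate.
\end{proof}

To construct such functions we use an infinite-horizon value function, a standard device in converse Lyapunov theory.

\begin{lemma}\label{lem:value}
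Let $H$ be a closed convex process with $\ri\cF(H)\subseteq\cS_\lambda(H)$ for some $\lambda\in(0,1)$. Then
\[ V_\lambda(x)=\inf\Big\{\sum_{k\ge0}\lambda^{-2k}|x_k|^2\ \Big|\ (x_k)\text{ is a trajectory of $H$ with }x_0=x\Big\} \]
is an essential weak Lyapunov function with factor $\lambda^2$, and it is finite on $\cS_\lambda(H)$.
\end{lemma}
\begin{proof}
Trajectories form a convex cone, so $V_\lambda$ is convex and homogeneous of degree two, with $V_\lambda(0)=0$. It is finite on $\cS_\lambda(H)$ and satisfies $V_\lambda(x)\ge|x|^2$. The trajectories of cost at most $c$ are termwise bounded and form a closed set by Fatou's lemma. This set is therefore compact. It follows that the infimum is attained when finite, and that the sublevel sets of $V_\lambda$ are compact. So $V_\lambda\in\cV$. For $x\in\dom V_\lambda$, an optimal trajectory gives $V_\lambda(x)\ge|x|^2+\lambda^{-2}V_\lambda(x_1)$.
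\end{proof}

The following example shows why the new notion is needed. The dual has a strong Lyapunov function, while the process has no weak Lyapunov function in the sense of Definition~\ref{def:EC}. We use the rotated Lorentz cone
\[ \cQ=\{(s,z,t)\in\R\times\R^m\times\R\mid s,t\ge0,\ |z|^2\le2st\}, \]
which satisfies $\cQ^+=\cQ$.

\begin{example}\label{ex:ess}
Define a closed convex process on $\R^3$ by
\[ (a',b',c')\in H(a,b,c)\iff\big(a',\,(b',\,c'-2c),\,-b\big)\in\cQ. \]
If $b<0$, one can move to $(a',0,0)$ with $a'$ large, and from there to the origin. If $b=0$, then $b'=0$ and $c'=2c$ are forced. So $\cF(H)=\{b\le0\}$, and $H$ has an essential weak Lyapunov function by Lemma~\ref{lem:value}. It has no weak Lyapunov function, because the feasible state $(0,0,1)$ is not in $\cS(H)$.

Since $\cQ^+=\cQ$,
\[ (u',v',w')\in H^+(u,v,w)\iff u'=0,\quad w'=2w,\quad\big(u,(v,w),v'\big)\in\cQ. \]
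The origin is the only point of $\dom H^+$ with first coordinate zero. So every trajectory of $H^+$ vanishes from time $1$ on, and $|\cdot|^2$ is a strong Lyapunov function for $H^+$.
\end{example}

\section{Duality theorems}\label{sec:dual}
We first treat the weaker condition \eqref{N}. Let $\rho$ be the infimum of all $\theta>0$ such that $G=H^+$ satisfies \eqref{eq:exp} for some $M$.

\begin{theorem}\label{thm:main}
For a closed convex process $H$, the following are equivalent:
\begin{enumerate}[(i)]
\item Condition \eqref{N} holds and $H$ has an essential weak Lyapunov function.
\item Condition \eqref{N} holds and $\ri\cF(H)\subseteq\cS(H)$.
\item Every exponentially bounded trajectory of $H^+$ tends to zero.
\end{enumerate}
Suppose that these hold. If $V$ is an essential weak Lyapunov function for $H$ with factor $\gamma$, then $W=V^\star$ is positive definite with respect to $\cE(H^+)$,
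\[ W(p)\le\gamma W(q)\qquad\forall(q,p)\in\gr H^+, \]
and $\gamma\ge\rho^2$. Conversely, every $\gamma\in(\rho^2,1)$ is the factor of such a function $V$.
\end{theorem}
\begin{proof}
By \eqref{eq:sandwich}, (i) implies (ii).

Assume (ii). Suppose that a trajectory of $H^+$ satisfies $|q_k|\le C\mu^k$ for all $k$, and $|q_k|\ge\varepsilon>0$ for infinitely many $k$. Fix $\nu>\max\{\mu,1\}$. For each of these $k$, choose $m\ge k$ that maximizes $\nu^{-m}|q_m|$. Then $|q_m|\ge\varepsilon$, and $|q_{m+i}|\le\nu^i|q_m|$ for all $i\ge0$. Along a sequence of such $m\to\infty$, the trajectories $(q_{m+i}/|q_m|)_{i\ge0}$ converge to a trajectory $\bar q$ with $|\bar q_0|=1$. If $(x_k)$ is a trajectory of $H$ that tends to zero, then by \eqref{eq:pair}
\[ \frac{\ip{q_m}{x_0}}{|q_m|}\le\frac{\ip{q_0}{x_m}}{|q_m|}\le\frac{|q_0|\,|x_m|}{\varepsilon}\to0. \]
Hence $\bar q_0\in\cS(H)^-=\cF(H)^-$. But $\bar q_0$ is a nonzero point of $\cF(H^+)$, which contradicts Theorem~\ref{thm:feas}. This proves (iii).

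Assume (iii). Lemma~\ref{lem:unif} gives \eqref{N} and $\rho<1$. For each $\lambda\in(\rho,1)$, Theorem~\ref{thm:dense} and Lemma~\ref{lem:value} show that $V_\lambda$ is an essential weak Lyapunov function with factor $\lambda^2$. This proves (i) and the last assertion.

Finally, let $V$ have factor $\gamma$. By Lemma~\ref{lem:conj} and \eqref{eq:sandwich}, $W$ is continuous, has zero set $\cF(H)^-$, and satisfies the stated inequality. By Theorem~\ref{thm:feas}, it is positive on $\cE(H^+)\setminus\{0\}$. The cone $\cE(H^+)$ is closed by Lemma~\ref{lem:unif}, so compactness and homogeneity give positive definiteness. Exponentially bounded trajectories stay in $\cE(H^+)$ and satisfy $W(q_k)\le\gamma^kW(q_0)$. Thus \eqref{eq:exp} holds with $\theta=\sqrt\gamma$, and $\gamma\ge\rho^2$.
\end{proof}

We can now characterize the existence of a strong Lyapunov function for the dual.

\begin{theorem}\label{thm:strong}
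For a closed convex process $H$, the following are equivalent:
\begin{enumerate}[(i)]
\item $H^+$ has a strong Lyapunov function.
\item $H^+$ is strongly stable.
\item Condition \eqref{D} holds and $H$ has an essential weak Lyapunov function.
\end{enumerate}
If these hold, then the conjugate of every essential weak Lyapunov function for $H$ is a strong Lyapunov function for $H^+$ with the same factor. For both kinds of function, the infimum of the possible factors is $\rho^2$.
\end{theorem}
\begin{proof}
Trajectories of $H^+$ stay in $\cF(H^+)$, so (i) implies (ii). Assume (ii). Theorem~\ref{thm:main} gives \eqref{N} and an essential weak Lyapunov function. Moreover $\cF(H^+)=\cE(H^+)$ is closed by Lemma~\ref{lem:unif}, so \eqref{D} follows from Corollary~\ref{cor:DN}.

Assume (iii). Corollary~\ref{cor:DN} gives \eqref{N} and $\cF(H^+)=\cE(H^+)$. By Theorem~\ref{thm:main}, the conjugate of any essential weak Lyapunov function is then a strong Lyapunov function with the same factor. This proves (i), and shows that every factor in $(\rho^2,1)$ occurs on both sides. No factor below $\rho^2$ occurs, because a strong Lyapunov function with factor $\gamma$ gives \eqref{eq:exp} with $\theta=\sqrt\gamma$.
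\end{proof}

In view of Lemma~\ref{lem:weak}, this theorem contains \cite[Theorem~11]{EC20}. It adds the converse and the necessity of \eqref{D}. Example~\ref{ex:ess} shows that the equivalence is false without the word ``essential''. We also obtain a converse Lyapunov theorem that assumes nothing beyond convergence of each trajectory.

\begin{cor}
A closed convex process is strongly stable if and only if it has a strong Lyapunov function. This function can be chosen finite on $\R^n$.
\end{cor}
\begin{proof}
Given the process $G$, let $\gr H=\{(x,y)\mid\ip{p}{x}\le\ip{q}{y}\ \forall(q,p)\in\gr G\}$. Then $H$ is closed, and $H^+=G$ by the bipolar theorem. Apply Theorem~\ref{thm:strong} and Lemma~\ref{lem:conj}.
\end{proof}

The next example shows that Theorem~\ref{thm:main} applies to processes that violate \eqref{D}, and that \eqref{N} cannot replace \eqref{D} in Theorem~\ref{thm:strong}.

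\begin{example}\label{ex:N}
Define a closed convex process on $\R^2$ by
\[ (a',b')\in H(a,b)\iff(a'-\tfrac12a,\ b',\ -b)\in\cQ. \]
Then $\cF(H)=\{b\le0\}$, and the choice $(a',b')=(\frac12a,0)$ shows that $V=|\cdot|^2$ is a weak Lyapunov function. The dual is given by
\[ (u',v')\in H^+(u,v)\iff u'=\tfrac12u,\quad(u,v,v')\in\cQ. \]
Here $H^+(0)=\{0\}\times[0,\infty)$ and $\cF(H^+)=\{u>0\}\cup\{0\}$. So \eqref{N} holds and \eqref{D} fails. For $u>0$, the constraint on the ratio $r=v/u$ reads $r'\ge r^2$. Trajectories that start with $|r|>1$ therefore grow doubly exponentially, and $H^+$ has no strong Lyapunov function. On the other hand $\cE(H^+)=\{|v|\le u\}$, and
\[ (V|_{\cF(H)})^\star(u,v)=\tfrac14\big(u^2+\min\{v,0\}^2\big) \]
is positive definite with respect to this cone, as Theorem~\ref{thm:main} asserts.
\end{example}

The last theorem gives a sufficient condition for \eqref{D} in terms of $H$ alone. It also shows that the behavior in Examples~\ref{ex:ess} and~\ref{ex:N} cannot occur for polyhedral processes.

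\begin{theorem}\label{thm:poly}
Let $H$ be a closed convex process.
\begin{enumerate}[(a)]
\item If $\dom H-\cR(H)=\R^n$, then \eqref{D} holds, and $H^+$ has a strong Lyapunov function if and only if $H$ is stabilizable.
\item If $H$ is polyhedral, then each of \eqref{N} and \eqref{D} is equivalent to
\begin{equation}\label{eq:test}
\dom H-H^n(0)=\R^n.
\end{equation}
Moreover, $H^+$ has a strong Lyapunov function if and only if \eqref{eq:test} holds and $H$ has a weak Lyapunov function. The latter can then be chosen with any factor in $(\rho^2,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $G=H^+$.

(a) Let $\cP=\cR(H)^+$. This closed cone contains $\cF(G)$ by \eqref{eq:pair}. Taking polars in the hypothesis gives $G(0)\cap\cP=\{0\}$, so \eqref{N} holds. If $p\in G(q)\cap\cP$, then $q\in\cP$. Indeed, each $y\in\cR(H)$ lies in $H(x)$ for some $x\in\cR(H)$, and so $\ip{q}{y}\ge\ip{p}{x}\ge0$. Hence an $n$-step trajectory of $G$ that starts at the origin and ends in $\cP$ lies entirely in $\cP$. Since $G(0)\cap\cP=\{0\}$, it vanishes. By Theorem~\ref{thm:feas} we conclude that
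\begin{equation}\label{eq:FP}
\cF(H)^-\cap\cP=\{0\},
\end{equation}
which implies \eqref{D}. If $H$ is stabilizable, then Theorems~\ref{thm:main} and~\ref{thm:strong} give a strong Lyapunov function for $G$.

Conversely, suppose that $G$ has one, and let $\lambda\in(\rho,1)$. By Theorem~\ref{thm:dense}, $\cS_\lambda(H)^-=\cF(H)^-$. Then \eqref{eq:FP} and (F1) give $\cS_\lambda(H)-\cR(H)=\R^n$. We finish with the argument used for null-controllability in \cite[Lemma~9]{EC19}. For some $m$, the convex cone $\cS_\lambda(H)-H^m(0)$ contains all signed coordinate vectors, so it equals $\R^n$. Let $y\in H^m(x)$, and write $y=s-r$ with $s\in\cS_\lambda(H)$ and $r\in H^m(0)$. Then $s=y+r\in H^m(x)$, and so $x\in\cS_\lambda(H)$. Therefore
\begin{equation}\label{eq:all}
\dom H^m=\cS_\lambda(H)=\cF(H),
\end{equation}
and $H$ is stabilizable.

(b) Let $q\in H^n(0)^+$, and let $T_n$ be as in \eqref{eq:TN}. The functional $z\mapsto\ip{q}{y_{n-1}}$ is nonnegative on $(\gr H)^n\cap\ker T_n$. By the polyhedral case of (F3), there are $p_0,\dots,p_{n-1}$ with
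\[ \sum_{k=0}^{n-1}\ip{p_k}{(T_nz)_k}\le\ip{q}{y_{n-1}}\qquad\forall z\in(\gr H)^n. \]
With $p_n=q$, this says that $p_k\in G(p_{k+1})$ for $0\le k<n$. Thus $H^n(0)^+\subseteq\dom G^n$. If \eqref{N} holds, then Lemma~\ref{lem:delay} gives
\[ (\dom H-H^n(0))^-=G(0)\cap H^n(0)^+=\{0\}, \]
and \eqref{eq:test} follows from (F1). In turn, \eqref{eq:test} implies \eqref{D} by (a), and \eqref{D} implies \eqref{N}.

If \eqref{eq:test} holds and $H$ has a weak Lyapunov function, then Lemma~\ref{lem:weak} and Theorem~\ref{thm:strong} give a strong Lyapunov function for $G$. Conversely, suppose that $G$ has one. Then \eqref{D} holds, hence so do \eqref{eq:test} and \eqref{eq:all}, for any $\lambda\in(\rho,1)$. So $\cF(H)$ is a polyhedral cone on which $V_\lambda$ is finite. On the polytope $\cF(H)\cap[-1,1]^n$, the convex function $V_\lambda$ is bounded by its largest value $\beta$ at a vertex. By homogeneity, $V_\lambda(x)\le\beta|x|^2$ on $\cF(H)$. By Lemma~\ref{lem:value} and \eqref{eq:sandwich}, $V_\lambda$ is a weak Lyapunov function with factor $\lambda^2$.
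\end{proof}

The subspace $\cR_-$ lies in $\cR(H)$, so the hypothesis of (a) follows from the condition $\dom H+\cR_-=\R^n$ of \cite[Lemma~2]{EC20}. Positive systems show that it is strictly weaker.

\begin{example}
Let $A$ and $B$ be entrywise nonnegative matrices. Let $H(x)=\{Ax+Bu\mid u\ge0\}$ for $x\ge0$, and $H(x)=\varnothing$ otherwise. The graph contains no line, so $\cR_-=\{0\}$ and $\dom H+\cR_-$ is the nonnegative orthant. The domain conditions of \cite[Lemma~2]{EC20} and of \cite{EC21} thus always fail. In contrast, \eqref{eq:test} holds exactly when $H^n(0)$ contains a strictly positive vector, that is, when $[B\ \ AB\ \cdots\ A^{n-1}B]$ has no zero row.
\end{example}

\section{Conclusions}\label{sec:conc}
We have characterized, for every closed convex process, when the dual admits a strong Lyapunov function. The sufficient condition \eqref{D} of Eising and Camlibel is also necessary. Their theorem has a converse, with the same optimal rate, once weak Lyapunov functions may blow up at the relative boundary of the feasible set. Condition \eqref{N} plays the same role for the exponentially bounded trajectories of the dual, and it differs from \eqref{D} only by closedness of the dual feasible set. For polyhedral processes the two conditions coincide and the original definitions suffice.

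\end{document}
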